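\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\begin{document}

\begin{center}
\textbf{Nonparametric identification without instruments in shared-parameter\\ dropout models with a one-sided latent variable}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}
We study data missing not at random in a shared-parameter model. The outcome is a regression function plus a latent effect plus noise, and the response probability is a function of a covariate index plus the same latent effect. Covariates, latent effect and noise are independent. We prove that the full-data law, and hence a partial correlation, is identified although the regression function, the index, the link and both latent laws are unknown. No instrument, shadow variable or repeated measurement is used. The response probabilities must fill an interval, which may be arbitrarily short. The latent effect must be supported on a nondegenerate interval bounded on a known side. The link must be smooth and monotone and satisfy nondegeneracy conditions, as probit and logit do. Variants cover nonsmooth links with a partly linear index, and normal latent effects with one-sided selection noise. Over compact nonparametric families we obtain uncertainty regions with finite-sample coverage that shrink to a point under these conditions. No rate is claimed.

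\section{Introduction}
This paper studies when a partial correlation, and more generally the whole distribution of an outcome, can be recovered from data missing not at random (MNAR). The question comes from \citet{GL}, who relate change in hippocampal volume to memory decline in a cohort where frailer participants are expected to miss the second brain scan. Their outcome error is the sum of an independent noise with unspecified law and a multiple of the normal variable that determines dropout. They treat the multiple as a sensitivity parameter and report an uncertainty region \citep{Van,Gen}. They leave identifiability aside, since the known route to it \citep{Hec79} rests on the slight curvature of the inverse Mills ratio. We ask what independent noise yields once normality and linearity are removed. This leads to the single-outcome form of the shared-parameter model of \citet{WC} and \citet{FW}, with no parametric component.

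Earlier work without instruments mostly concerns covariate effects. \citet{HH} bound the slopes of a linear outcome equation, \citet{KL} identify them through nonlinearity of the selection index, and \citet{DM} identify covariate effects from the upper tail of the outcome. The population mean and variance are harder to recover. Known approaches use an instrument that drives the response probability to one \citep{Hec90,AS}, an instrument with analytic extrapolation \citep{AB}, a shadow variable \citep{DH}, or a parametric outcome law \citep{MDG}. \citet{Zha} use independent errors when selection depends on the recorded outcome itself. Independent latent components identify factor models from several measurements \citep{Kot,CHH}, and certain systems of two fully observed continuous variables \citep{SH,LSZ}. They also weaken the requirements on instruments in binary triangular models \citep{KMZ}. In our problem the latent effect has one noisy measurement, which is seen only for respondents.

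We show that the full-data law is nevertheless identified if the latent effect is supported on a nondegenerate interval with a finite left endpoint, the response probability varies continuously, and the true link is regular in the sense of Section~\ref{sec:inf}. The regression function and the noise law are arbitrary. In particular, no moments of the noise are needed, and its characteristic function may vanish. The nondegeneracy conditions are imposed on the true structure only. A competing structure needs just a continuous link if the index is partly linear, or a twice continuously differentiable link with nonzero derivative if the index is unrestricted. Thus the result does not come from restricting the model to links that can be continued analytically. A dual theorem puts the endpoint on the selection noise and allows a normal latent effect. We know of no earlier result that identifies the full-data law in this model without a parametric component, an auxiliary variable, or response probabilities approaching one.

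Section~\ref{sec:pc} recalls the partial correlation, and Section~\ref{sec:mdm} defines the missing data mechanisms. Section~\ref{sec:inf} gives the identification theorems and the uncertainty regions. Section~\ref{sec:ex} shows how identification can fail without the assumptions, and Section~\ref{sec:disc} concludes. Proofs are in the appendices.

\section{Partial correlation}\label{sec:pc}
Let $(X_1,\ldots,X_p)$ have a finite nonsingular covariance matrix. The partial correlation of $X_1$ and $X_2$ given $X_3,\ldots,X_p$ is
\[
\rho=\frac{\beta_2}{\sqrt{\beta_2^2+\sigma^2_{1.2\ldots p}/\sigma^2_{2.3\ldots p}}}.
\]
Here $\beta_2$ and $\sigma^2_{1.2\ldots p}$ are the coefficient of $X_2$ and the residual variance in the linear projection of $X_1$ on $(1,X_2,\ldots,X_p)$, and $\sigma^2_{2.3\ldots p}$ is the residual variance of $X_2$ on $(1,X_3,\ldots,X_p)$. These variances refer to the whole population, including nonrespondents. Identifying slopes is therefore not enough, and we aim at the joint law.

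\section{Missing data mechanisms (MDM)}\label{sec:mdm}
Let $X$ be a fully observed random vector, and let $Y$ be observed when $Z=1$. We assume
\begin{equation}\label{model}
Y=m(X)+\eta+\epsilon,\qquad \pr(Z=1\mid X,\eta,\epsilon)=G\{g(X)+\eta\},
\end{equation}
where $X$, $\eta$ and $\epsilon$ are mutually independent and $m$ and $g$ are measurable. Every covariate may enter both equations. For example, the rule $Z=1\{g(X)+\eta+\nu>0\}$ with an independent selection noise $\nu$ has link $G(t)=\pr(t+\nu>0)$. Data are missing at random (MAR) if $\eta$ is constant. \citet{GL} take $m$ and $g$ linear, $\eta$ normal and, under MNAR, $\nu=0$.

A \emph{structure} consists of $m$, $g$, $G$ and the laws of $X$, $\eta$ and $\epsilon$. Write $F$ for the law of $\eta$. We consider three sets of structures. In all three, $m$ and the law of $\epsilon$ are unrestricted.

\medskip
\noindent\textbf{Model I.} The support of $F$ is an interval with a finite left endpoint, possibly a point or a half-line. The link $G:\R\to(0,1]$ is continuous. The covariates split as $X=(T,W)$ with $T$ scalar, and $g(X)=\delta T+g_0(W)$ with $\delta$ and $g_0$ unknown.

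\noindent\textbf{Model II.} The support of $F$ is as in Model I. The link $G:\R\to(0,1)$ is twice continuously differentiable and $G'$ has no zeros. The index $g$ is unrestricted.

\noindent\textbf{Model III.} The link is $G(t)=\pr(t+\nu>0)$, where the support of $\nu$ is a half-line bounded below. The law $F$ has a bounded, continuous, positive density $f$ on $\R$, and $\E e^{s\eta}<\infty$ for all $s>0$. The index $g$ is unrestricted.

\medskip
The position of the endpoint is unknown. We place it at zero by moving constants into $m$ and $g$. Replacing $Y$ by $-Y$ gives the mirror images of the models. Models I and II do not prescribe whether large or small outcomes are more often missing.

For the partial correlation we use the three data patterns of \citet{GL}.

\medskip
\noindent\textbf{MDM A.} Only $X_1$ is incomplete, and (\ref{model}) holds with $Y=X_1$ and $X=(X_2,\ldots,X_p)$.

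\noindent\textbf{MDM B.} Both $X_1$ and $X_2$ are observed exactly when $Z=1$. Equation (\ref{model}) holds with $Y=X_1$ and $X=(X_3,\ldots,X_p)$, and $X_2=m_2(X)+\lambda\eta+\epsilon_2$ with $m_2$ and $\lambda$ unknown. The pair $(\epsilon,\epsilon_2)$ has an arbitrary joint law and is independent of $(X,\eta,Z)$.

\noindent\textbf{MDM C.} The variable $X_j$ is observed when $Z_j=1$, $j=1,2$. One equation of the form (\ref{model}) holds for $(X_2,Z_2)$ with covariates $X_3,\ldots,X_p$, and another for $(X_1,Z_1)$ with covariates $X_2,\ldots,X_p$. Given $X_2,\ldots,X_p$, the pair $(X_1,Z_1)$ is independent of $Z_2$.

\section{Inference}\label{sec:inf}
\subsection{Regularity}
Let $A:\R\to(0,\infty)$ be bounded and continuous. Let $B$ be a probability law whose support is a nondegenerate interval with left endpoint zero, and let $I$ be a nonempty open interval. We call $(A,B)$ \emph{regular on $I$} if at least one of the following conditions holds.
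\begin{itemize}
\item[(R1)] If $\sigma$ is a finite signed measure with compact support and $\int A(v+u)\,\sigma(du)=0$ for all $v$ in a nonempty open subinterval of $I$, then $\sigma=0$.
\item[(R2)] On $I$, the function $A$ is infinitely differentiable and $A,A',A''$ are linearly independent. For no $u>0$ is $A(\cdot+u)/A$ constant on $I$. The law $B$ either has an atom at zero, or has density $u^{\kappa-1}\ell(u)$ near zero, with $\kappa>0$, $\ell$ infinitely differentiable and $\ell(0)>0$.
\end{itemize}
Condition (R1) puts no further restriction on $B$. Condition (R2) shows that no completeness assumption is needed when $B$ behaves like a gamma or beta law at its endpoint, or has an atom there. Its requirement on $A(\cdot+u)/A$ holds for every strictly log-concave $A$.

\begin{proposition}\label{prop}
Condition (R1) holds on every interval if $A$ is nonconstant and real analytic with $A'$ integrable. It also holds on every interval for a dense $G_\delta$ set of continuous functions $A:\R\to(0,1)$, in the topology of locally uniform convergence.
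\end{proposition}

\subsection{Inference under MDM A}
Call a structure \emph{identified} in a model if every structure of that model with the same law of $(X,Z,ZY)$ has the same law of $(X,Y,Z)$ and, up to location, the same laws of $\eta$ and $\epsilon$. Under MDM A this determines $\rho$. The hypotheses below concern the given structure only, and its competitors range over the whole model.

\begin{theorem}\label{th1}
A structure of Model I is identified in Model I if, for all $w_0$ in a set of positive probability, the support of $g(X)$ given $W=w_0$ contains an open interval on which $(G,F)$ is regular.
\end{theorem}

\begin{theorem}\label{th2}
Consider a structure of Model II for which the support of $g(X)$ contains an open interval $I$ on which $(G,F)$ is regular. Suppose that $G,\,G',\,G'',\,GG''/G'$ are linearly independent on $I$, or that $G(v)=1/(1+e^{-k_0-kv})$ with $k\neq0$. Then the structure is identified in Model II.
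\end{theorem}

\begin{corollary}\label{cor}
Suppose that a structure of Model II has a probit or logit link, of any location and nonzero scale, that $\eta$ is not constant, and that the support of $\pr(Z=1\mid X)$ contains an open interval. Then it is identified in Model II, where the link is unknown.
\end{corollary}

\begin{theorem}\label{th3}
For a structure of Model III, put $A(v)=f(-v)$ and let $B$ be the law of $\nu$. If the support of $g(X)$ contains an open interval on which $(A,B)$ is regular, then the structure is identified in Model III. The pair $(A,B)$ is regular on every interval when $\eta$ is normal.
\end{theorem}

The proofs are in Appendix~\ref{app:A}. The main argument has three parts. Comparing two covariate values cancels the noise. At the endpoint of the support of $\eta$, the resulting identity determines the link on $I$ up to a constant factor. We then advance through the support: the link on a known range determines a further piece of $F$, and that piece determines the link on a larger range. Since $g(X)+\eta$ ranges far more widely than $g(X)$, a short interval $I$ is enough.

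The theorems also separate MNAR from MAR. A structure satisfying Theorem~\ref{th1} or \ref{th2} cannot have the same observed law as a structure of its model with constant $\eta$. Two structures with constant $\eta$ and the same observed law clearly have the same full-data law. Hence the full-data law is identified on the union of these two classes.

\subsection{Inference under MDM B and C}
\begin{theorem}\label{th4}
Under MDM B or C, suppose that each equation of the form (\ref{model}) is known to lie in a given one of Models I--III and satisfies the hypotheses of the corresponding theorem. Then the observed data law determines the law of $(X_1,\ldots,X_p)$, and hence $\rho$.
\end{theorem}
\noindent This and the remaining results are proved in Appendix~\ref{app:B}.

\subsection{Uncertainty regions}
Consider MDM A. Let $\mathcal K$ be a family of structures in one of the three models, with continuous $m,g,G$ and with $\sup_{\mathcal K}\E\|(X,Y)\|^3<\infty$. Assume that $\mathcal K$ is compact in the following sense. Every sequence in $\mathcal K$ has a subsequence along which $m,g,G$ converge locally uniformly, and the laws of $X,\eta,\epsilon$ converge weakly, to those of a member of $\mathcal K$.

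For an example in Model I, fix $C$ and let $\Phi$ be the standard normal distribution function. Require $\|X\|\le C$ and $\E|\epsilon|^3\le C$. Require also that $m$, $g$, $\Phi^{-1}\circ G$ and the quantile function of $\eta$ be $C$-Lipschitz and at most $C$ in absolute value at the origin. This family is compact by the theorems of Arzel\`a--Ascoli and Prokhorov.

Let $Q_S$ be the law of $(X,Z,ZY)$ under the structure $S$, and let $P_N$ be the empirical law of a random sample of size $N$. Put $D^2(P,Q)=\int|\hat P(t)-\hat Q(t)|^2\phi(t)\,dt$, where hats denote characteristic functions and $\phi$ is the standard normal density on $\R^{p+1}$. Define
\[
\mathrm{UR}_N=\{\rho(S):\ S\in\mathcal K,\ D(P_N,Q_S)\le(N\alpha)^{-1/2}\},
\]
omitting structures with a singular covariance matrix. No range for a sensitivity parameter has to be chosen.

\begin{theorem}\label{th5}
Let the true structure $S_0\in\mathcal K$ have a nonsingular covariance matrix and partial correlation $\rho_0$. Then $\pr(\rho_0\in\mathrm{UR}_N)\ge1-\alpha$ for every $N$. If $S_0$ also satisfies the hypotheses of the identification theorem for its model, then $\sup_{r\in\mathrm{UR}_N}|r-\rho_0|\to0$ almost surely, where an empty supremum is zero.
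\end{theorem}
The compactness argument behind this result is standard. It applies because the competitors in Theorems~\ref{th1}--\ref{th3} need not be regular, a property that can be lost in the limit.

\section{Examples}\label{sec:ex}
In each example an assumption fails and the full-data law is not identified.

\medskip
\noindent\textbf{A hard threshold.} Let $Z=1\{g(X)+\eta>0\}$ with $g(X)\le c$ and $\pr(\eta\le-c)>0$. The mass of $F$ below $-c$ can be rearranged without changing the observed law. So the mechanism of \citet{GL} does not identify the variance of $Y$ once normality is dropped. Theorem~\ref{th3} shows that an additional unknown noise in the selection equation can restore identification.

\noindent\textbf{No endpoint.} Let $G(t)=\exp(-e^{-t})$, and let $e^{-\eta}$ be gamma with shape $\kappa$ and unit rate. As is familiar from frailty models \citep{Hou}, given $g(X)=v$ and $Z=1$ the variable $e^{-\eta}$ is gamma with shape $\kappa$ and rate $1+e^{-v}$. The observed law is therefore that of a MAR structure with regression $m+\log(1+e^{-g})$, noise $\eta+\epsilon$ and link $(1+e^{-v})^{-\kappa}$. Here (R1) holds and $g$ may be linear, so the endpoint cannot be dropped from Theorem~\ref{th1}.

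\noindent\textbf{An exponential link.} Let $\eta\ge0$ be nonconstant, $g\ge0$ and $G(t)=e^{-t}$ for $t\ge0$. The law of $\eta$ among respondents differs from $F$ but does not depend on $X$. The data again agree with a MAR structure.

\noindent\textbf{A lattice index.} Let $g(X)$ be integer valued and $\sup G<1$. Take a continuous function $\psi$ of period one, close to one and not $F$-almost surely constant, with $\int\psi\,dF=1$. Replacing $(G,F)$ by $(G/\psi,\psi F)$ changes the law of $\eta$ and leaves the observed law unchanged.

\section{Discussion}\label{sec:disc}
Every MNAR model has a MAR counterpart with the same observed law \citep{Mol}. Under our conditions that counterpart lies outside the model, which rests on additivity, independence and a latent endpoint rather than on a distributional form. These remain substantive assumptions, and they are the natural targets of a sensitivity analysis.

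Several questions remain open. We do not treat the case where both $\eta$ and $\nu$ are unbounded on both sides, and Section~\ref{sec:ex} shows that it has exceptions. We give no convergence rate. The proofs use deconvolution near an endpoint, so convergence may be slow and $\mathrm{UR}_N$ may be wide at realistic sample sizes. Computing $\mathrm{UR}_N$ is an infinite-dimensional optimization problem that we have not addressed.

\appendix
\section{Proofs of Theorems \ref{th1}--\ref{th3}}\label{app:A}
Write $\hat\mu(t)=\int e^{itu}\mu(du)$. Let $*$ denote convolution, $\iota$ the unit mass at zero, and $\psi\mu$ the measure with density $\psi$ with respect to $\mu$. Tildes mark the competing structure. We use two classical facts.
\begin{itemize}
\item[(U)] A function that is analytic in an open half-plane, continuous up to its boundary and zero on a boundary interval is identically zero. This follows from Schwarz reflection.
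\item[(T)] For nonzero finite signed measures on $[0,\infty)$, $\min\supp(\sigma*\sigma')=\min\supp\sigma+\min\supp\sigma'$. This is Titchmarsh's convolution theorem; it follows by truncation from \citet[Theorem 4.3.3]{Hor}.
\end{itemize}
The first lemma uses the cross-relation of multichannel blind deconvolution \citep{Xu}.

\begin{lemma}\label{lem1}
Let $\mu_x$ and $\tilde\mu_x$, $x\in\mathcal X$, be finite positive measures whose supports have minimum zero. Suppose that
\[
\varphi(t)\hat\mu_x(t)=e^{itd(x)}\tilde\varphi(t)\hat{\tilde\mu}_x(t)\qquad(t\in\R,\ x\in\mathcal X)
\]
for characteristic functions $\varphi,\tilde\varphi$ and real numbers $d(x)$. Then $d$ is constant and $\mu_x*\tilde\mu_{x'}=\mu_{x'}*\tilde\mu_x$ for all $x,x'$. If moreover $\mu_x=\tilde\mu_x$ for one $x$, then this holds for all $x$, and $\varphi(t)=e^{itd}\tilde\varphi(t)$.
\end{lemma}

\begin{proof}
Cross-multiply the equations for $x$ and $x'$, and cancel $\varphi\tilde\varphi$ near $t=0$. This gives
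\begin{equation}\label{cross}
e^{itd(x')}\hat\mu_x(t)\hat{\tilde\mu}_{x'}(t)=e^{itd(x)}\hat\mu_{x'}(t)\hat{\tilde\mu}_x(t)
\end{equation}
near zero. Both sides extend analytically to the upper half-plane, so (\ref{cross}) holds on $\R$ by (U). The supports of the two corresponding measures have minima $d(x')$ and $d(x)$. This proves the first assertion. If $\mu_x=\tilde\mu_x$, then $\mu_x*(\tilde\mu_{x'}-\mu_{x'})=0$, and (T) gives $\tilde\mu_{x'}=\mu_{x'}$. By (U), $\hat\mu_x$ is nonzero on a dense set, so it can be cancelled in the hypothesis.
\end{proof}

The next lemma is the core of the argument.

\begin{lemma}\label{lem2}
Let $(A,B)$ be regular on $I$. Let $K:\R\to(0,\infty)$ be bounded and continuous, let $a\neq0$, and let $\tilde B$ be a probability law whose support is an interval, possibly a point, with left endpoint zero. Put
\[
\mu_v(du)=A(v+u)B(du),\qquad \tilde\mu_v(du)=K(v+au)\tilde B(du).
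\]
If $\mu_v*\tilde\mu_w=\mu_w*\tilde\mu_v$ for all $v,w\in I$, then $a=1$, $\tilde B=B$, and $\tilde\mu_v=c\mu_v$ for all $v\in I$ and some constant $c>0$.
\end{lemma}

\begin{proof}
The hypothesis says that, for every bounded Borel function $h$ and all $v,w\in I$,
\begin{equation}\label{star}
\iint h(u+u')\{A(v+u)K(w+au')-A(w+u)K(v+au')\}\,B(du)\tilde B(du')=0.
\end{equation}
Let $\bar u\in(0,\infty]$ be the right endpoint of $\supp B$.

\medskip
\noindent\textbf{Step 1: the link on $I$.} Take $h=1_{[0,r]}$, divide by the positive mass of $\{u+u'\le r\}$, and let $r\downarrow0$. We obtain $A(v)K(w)=A(w)K(v)$. After rescaling $K$ we may assume that $K=A$ on $I$. Hence, for each compact interval $J\subset I$ and all small $r$, (\ref{star}) holds with $A$ in place of $K$ whenever $v,w\in J$ and $h$ vanishes outside $[0,r]$.

Steps 2 and 3 prove that
\begin{equation}\label{start}
a=1\quad\text{and}\quad\tilde\mu_w=\theta\mu_w\ \text{near zero, for some }w\in I\text{ and }\theta>0.
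\end{equation}

\medskip
\noindent\textbf{Step 2: proof of (\ref{start}) under (R1).} Take $J$ with nonempty interior. By (R1) and the Hahn--Banach theorem, the translates $A(v+\cdot)$, $v\in J$, span a dense subspace of $C[-R,R]$ for every $R$. Their tensor products then span a dense subspace of $C([-R,R]^2)$. Let $\Pi_h$ be the image of $h(u+u')B(du)\tilde B(du')$ under $(u,u')\mapsto(u,au')$. By Step 1, $\Pi_h$ is invariant under exchange of coordinates whenever $h$ vanishes outside $[0,r]$.

Fix $0<x<\min(r,\bar u)$ and take $h=1_{(x-e,x+e)}$ with $e$ small. The point $(x,0)$ lies in $\supp\Pi_h$, and hence so does $(0,x)$. This forces $|x/a-x|\le e$. Letting $e\downarrow0$ gives $a=1$.

Now take $h=1_{[0,r]}$. For Borel sets $S\subset[0,r-e]$, symmetry gives $B(S)\tilde B[0,e]=\tilde B(S)B[0,e]$. Thus $\tilde B$ is a positive multiple of $B$ on $[0,r)$, which proves (\ref{start}). Once $a=1$, this last argument works for every $r$ such that $K=A$ on $J+[0,r]$.

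\medskip
\noindent\textbf{Step 3: proof of (\ref{start}) under (R2).}

\emph{(i) The scale.} By linear independence there are $v_1,v_2,v_3\in I$ such that the curve $\mathbf A(u)=\{A(v_j+u)\}_{j=1}^3$ has $\Delta=\det\{\mathbf A(0),\mathbf A'(0),\mathbf A''(0)\}\ne0$. Expanding a determinant along its last column and using Step 1, we find, for small $r$ and every bounded Borel $\mathbf h:[0,r]\to\R^3$,
\[
\iint_{u+u'\le r}\det\{\mathbf A(u),\mathbf A(au'),\mathbf h(u+u')\}\,B(du)\tilde B(du')=0.
\]
If $a<0$, take $\mathbf h=\mathbf A''(0)$. The integrand is $(au'-u)\{\Delta+o(1)\}$, uniformly as $r\to0$. If $a>0$ and $a\ne1$, put
\[
x=\frac{a(u+u')}{1+a},\qquad e=\frac{u-au'}{1+a},
\]
so that $u=x+e$ and $au'=x-ae$. Take $\mathbf h=\mathbf A'(x)$, which depends only on $u+u'$. Taylor expansion at $x$ shows that the integrand is $\tfrac12(1-a^2)e^2\{\Delta+o(1)\}$, again uniformly. In both cases the integrand has one sign for small $r$, and it is nonzero where $u\ne au'$. That set has positive mass, because $(u,0)\in\supp(B\otimes\tilde B)$ for small $u>0$. This contradiction shows that $a=1$.

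\emph{(ii) A convolution quotient.} For $v,w\in I$ put $\mu=\mu_w$ and
\[
\psi(u)=\frac{A(v+u)}{A(w+u)}-\frac{A(v)}{A(w)}.
\]
Whenever $K=A$ on $\{v,w\}+[0,R]$, the hypothesis of the lemma gives
\begin{equation}\label{comm}
\mu*(\psi H)=(\psi\mu)*H\quad\text{on }[0,R]
\end{equation}
for $H=\tilde\mu_w$. It holds trivially for $H=\mu$, and hence for linear combinations of the two. We claim that, for small $r$,
\begin{equation}\label{quot}
\psi\mu=\mu*\chi\quad\text{on }[0,r],
\end{equation}
where $\chi$ is a finite signed measure with no atom at zero. In the density case of (R2), we claim further that $\chi$ has a $C^1$ density, also written $\chi$, with $\chi(0)=\kappa\psi'(0)$.

In the atom case write $\mu=\pi\iota+\mu'$, where $\pi>0$ and $\mu'\{0\}=0$, and choose $r$ with $\mu'[0,r]<\pi$. A Neumann series inverts $\mu$ under convolution on $[0,r]$. The measure $\chi=\mu^{-1}*(\psi\mu)$ has no atom at zero, since $\psi(0)=0$.

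In the density case let $e_j(u)=u^{j-1}/\Gamma(j)$ for real $j>0$, so that $e_j*e_k=e_{j+k}$. For any smooth $\ell$,
\[
u^{\kappa-1}\ell(u)=e_\kappa*\{\Gamma(\kappa)\ell(0)\iota+q\},\qquad q\in C^1[0,r].
\]
To see this, expand $\ell$ by Taylor's formula. The term of degree $j\ge1$ gives a multiple of $e_\kappa*e_j$. For an integer $n>\kappa$, a long enough expansion leaves a remainder $R_0\in C^{n+1}$ whose derivatives of orders $0,\ldots,n$ vanish at zero. Then $R_0=e_\kappa*(e_{n-\kappa}*R_0^{(n)})$, and the bracket is $C^1$. It follows that $\mu=e_\kappa*(c_1\iota+q_1)$ with $c_1>0$, and that $\psi\mu=e_\kappa*q_2$. The inverse of $c_1\iota+q_1$ is $c_1^{-1}\iota$ plus a continuous function, so $\chi=q_2*(c_1\iota+q_1)^{-1}$ is $C^1$. Comparing the terms of order $u^\kappa$ in (\ref{quot}) gives $\chi(0)=\kappa\psi'(0)$.

\emph{(iii) Uniqueness near zero.} Since $A'/A$ is not constant on $I$, we can choose $v,w$ with $\psi'(0)\ne0$. Take $r$ so small that $\psi$ is strictly monotone on $[0,r]$.

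In the atom case choose $\theta$ so that $H=\tilde\mu_w-\theta\mu$ has no atom at zero. By (\ref{comm}), on $[0,r]$ the measure $\pi\psi H$ is the image under addition of $\{\psi(u)-\psi(u')\}\mu'(du)H(du')$. Monotonicity and $\psi(0)=0$ give $|\psi(u)-\psi(u')|\le|\psi(u+u')|$. Dividing by $\psi$ on $(0,r]$ yields
\[
\pi\,|H|[0,r]\le\mu'[0,r]\,|H|[0,r].
\]
Hence $H=0$ on $[0,r]$. Also $\theta>0$, because $0\in\supp\tilde\mu_w$.

In the density case, (\ref{comm}), (\ref{quot}) and (T) give $\psi H=\chi*H$ on $[0,r)$ for every linear combination $H$ of $\mu$ and $\tilde\mu_w$. So $M(u)=H[0,u]$ is continuously differentiable on $(0,r)$, with
\[
\psi(u)M'(u)=\chi(0)M(u)+\int_0^u\chi'(u-x)M(x)\,dx.
\]
Since $\psi(u)=\psi'(0)u+O(u^2)$, there is a constant $C$ such that
\begin{equation}\label{gron}
|M'(u)-\kappa M(u)/u|\le C\sup_{[0,u]}|M|.
\end{equation}
For $H=\mu$ and $H=\tilde\mu_w$, the function $M$ is positive and nondecreasing on $(0,r)$. By (\ref{gron}), $\log\{u^{-\kappa}M(u)\}$ is Lipschitz, so $u^{-\kappa}M(u)$ has a finite positive limit at zero. Choose $\theta>0$ so that, for $H=\tilde\mu_w-\theta\mu$, the function $y(u)=u^{-\kappa}M(u)$ tends to zero as $u\downarrow0$. Now (\ref{gron}) gives $|y'(u)|\le C\sup_{(0,u]}|y|$. Therefore $y=0$ on $(0,\min(r,1/C))$, which proves (\ref{start}).

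\medskip
\noindent\textbf{Step 4: continuation.} Put $H_v=\tilde\mu_v-\theta\mu_v$. Then $\mu_v*H_w=\mu_w*H_v$. By (T), $U=\min\supp H_v$ does not depend on $v\in I$, where $U=\infty$ if $H_v=0$. By (\ref{start}), $U>0$. On $[0,U)$ we have
\[
K(v+u)\tilde B(du)=\theta A(v+u)B(du)\qquad(v\in I).
\]
Thus $(K/A)(v+u)=(K/A)(w+u)$ for $v,w\in I$ and $B$-almost every $u<U$. By continuity this holds for all $u\in[0,\min(U,\bar u))$. So $K/A$ is constant on each of the overlapping intervals $I+u$, and it equals one on $I$. Consequently
\begin{equation}\label{sofar}
K=A\ \text{ on }I+[0,\min(U,\bar u)),\qquad\tilde B=\theta B\ \text{ on }[0,U).
\end{equation}
If $U=\infty$, then $\theta=1$ and the lemma follows. If $\bar u<U<\infty$, then $\tilde B$ has no mass in $(\bar u,U)$. Its support is an interval, so it has no mass beyond $\bar u$, which contradicts $U\in\supp H_v$.

It remains to exclude finite $U\le\bar u$. Because $I$ is open, (\ref{sofar}) gives $K=A$ on $J+[0,U+r]$ for each compact interval $J\subset I$ and small $r$. Under (R1), the last argument of Step 2 gives $\tilde B=\theta B$ on $[0,U+r)$. Then $H_v=0$ on that set for $v\in J$, a contradiction.

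Under (R2), choose $v,w\in I$ with $\psi(U)\neq0$. This is possible because $A(\cdot+U)/A$ is not constant on $I$. Equation (\ref{comm}) holds for $H=H_w$ on $[0,U+r]$. Since $H$ vanishes below $U$, only the restriction of $\psi\mu$ to $[0,r]$ enters it. By (\ref{quot}) and (T), $\psi H=\chi*H$ on $[0,U+r)$. Hence
\[
\min_{[U,U+r]}|\psi|\cdot|H|[U,U+r)\le|\chi|[0,r]\cdot|H|[U,U+r).
\]
As $r\downarrow0$, the minimum tends to $|\psi(U)|>0$ and $|\chi|[0,r]$ tends to zero. So $H=0$ on $[U,U+r)$ for small $r$, again a contradiction.
\end{proof}

In the following proofs, take two structures of the relevant model with the same observed law. Let $\varphi$ be the characteristic function of $\epsilon$, and put $\mu_x(du)=G\{g(x)+u\}F(du)$. Equating the two expressions for $\E(Ze^{itY}\mid X=x)$ gives
\begin{equation}\label{obs}
\varphi(t)\hat\mu_x(t)=e^{itd(x)}\tilde\varphi(t)\hat{\tilde\mu}_x(t),\qquad d=\tilde m-m,
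\end{equation}
for all $t$ and all $x$ in a set $\mathcal X$ of probability one.

\begin{proof}[Proof of Theorem \ref{th1}]
By Lemma~\ref{lem1}, $d$ is constant and the cross-relation holds on $\mathcal X$. Choose $w_0$ such that the hypothesis holds, with interval $I$, and $\pr(X\in\mathcal X\mid W=w_0)=1$. The values $v=g(t,w_0)$ with $(t,w_0)\in\mathcal X$ are dense in $I$. In particular $\delta\ne0$, so $\tilde g(t,w_0)=\tau(v)$ for an affine function $\tau$. By dominated convergence, the measures
\begin{equation}\label{fam}
\mu_v(du)=G(v+u)F(du),\qquad\tilde\mu_v(du)=\tilde G\{\tau(v)+u\}\tilde F(du)
\end{equation}
satisfy $\mu_v*\tilde\mu_w=\mu_w*\tilde\mu_v$ for all $v,w\in I$.

If $\tau$ were constant, the argument of Step 1 would make $G$ constant on $I$, contrary to regularity. So $\tau(v)=v/a+\tau_0$ with $a\ne0$. Lemma~\ref{lem2}, with $K(y)=\tilde G(y/a+\tau_0)$, gives $\tilde F=F$ and $\tilde\mu_v=c\mu_v$. Setting $t=0$ in (\ref{obs}) gives $c=1$. By Lemma~\ref{lem1}, $\tilde\mu_x=\mu_x$ on $\mathcal X$, and $m(x)+\epsilon$ has the same law as $\tilde m(x)+\tilde\epsilon$. These objects and $F$ determine the law of $(Y,Z)$ given $X=x$.
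\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
The function $P(v)=\int G(v+u)F(du)$ is continuous and strictly monotone, as is $\tilde P$. On $\mathcal X$ we have $P\circ g=\tilde P\circ\tilde g$, and $g(\mathcal X)$ is dense in $I$. Hence $\tau=\tilde P^{-1}\circ P$ is defined, continuous and strictly monotone on $I$. As above, the measures (\ref{fam}) satisfy the cross-relation on $I$. It suffices to show that $\tau$ is affine, for the previous proof then applies.

The argument of Step 1 gives $\tilde G\circ\tau=cG$ on $I$, with $c>0$. Thus $\tau$ is $C^2$ and $\tau'$ has no zeros. Let $V_j$ be the span of $G,\ldots,G^{(j)}$ on $I$. Under either hypothesis $V_2$ has dimension three.

\medskip
\noindent\textbf{Proof that $\tilde G^{(j)}\circ\tau\in V_j$ for $j=1,2$.} Taking Laplace transforms in the cross-relation shows that, for each $s>0$, the functions
\[
L_s(v)=\int e^{-su}G(v+u)F(du),\qquad\tilde L_s(v)=\int e^{-su}\tilde G\{\tau(v)+u\}\tilde F(du)
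\]
are proportional on $I$. Assume the claim for orders below $j$; it holds for order zero. Let $\Lambda$ be a finite linear combination of point evaluations on $I$ that annihilates $V_{j-1}$. The function $j!\,u^{-j}\Lambda\{G(\cdot+u)\}$ is bounded on $(0,\infty)$ and tends to $\Lambda G^{(j)}$ as $u\downarrow0$. The measure $u^je^{-su}F(du)$, normalized to mass one, concentrates at zero as $s\to\infty$. Therefore
\[
\Lambda L_s=n_j(s)\{\Lambda G^{(j)}+o(1)\},\qquad n_j(s)=\frac1{j!}\int u^je^{-su}F(du)>0.
\]
For $j=1$ this shows that $L_s\notin V_0$ for large $s$, so $\tilde F$ is not a point mass. The same reasoning then gives
\[
\Lambda\tilde L_s=\tilde n_j(s)\{\Lambda(\tilde G^{(j)}\circ\tau)+o(1)\}.
\]
Choose one such functional $\Lambda_0$ with $\Lambda_0G^{(j)}=1$. If $\Lambda$ annihilates $V_j$, then
\[
\Lambda\tilde L_s/\Lambda_0\tilde L_s=\Lambda L_s/\Lambda_0L_s\to0.
\]
Since $\Lambda_0\tilde L_s=O\{\tilde n_j(s)\}$, we get $\Lambda(\tilde G^{(j)}\circ\tau)=0$. This holds for every such $\Lambda$, which proves the claim.

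\medskip
Write $\tilde G'\circ\tau=c(aG'+bG)$. Differentiating this and $\tilde G\circ\tau=cG$ gives
\begin{equation}\label{tau}
\frac1{\tau'}=a+\frac{bG}{G'},\qquad
\tilde G''\circ\tau=c\Big(a^2G''+abG'+b^2G+ab\,\frac{GG''}{G'}\Big).
\end{equation}
We must show that $b=0$.

\medskip
\noindent\textbf{The linearly independent case.} Since $\tilde G''\circ\tau\in V_2$, (\ref{tau}) gives $ab=0$. Suppose $a=0$. Then $\tilde G'=b\tilde G$ on $\tau(I)$, so $\tilde G\{\tau(v)+u\}=cG(v)e^{bu}$ for each $v\in I$ and small $u$. The cross-relation becomes
\[
\{G(w)\mu_v-G(v)\mu_w\}*(e^{bu}\tilde F)=0\quad\text{near zero}.
\]
By (T) and continuity, $G(v+u)/G(v)=G(w+u)/G(w)$ for small $u\ge0$. So $G'/G$ is constant on $I$, which is false. Hence $b=0$.

\medskip
\noindent\textbf{The logistic case.} Here $G'=kG(1-G)$. With $\omega=ak+b$, the function $y=c/\tilde G$ satisfies $y'=-\omega y+ak$ on $\tau(I)$. Solving from $y\{\tau(v)\}=1+e^{-k_0-kv}$ gives, for $v$ in a compact subinterval of $I$ and small $u$,
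\[
\tilde G\{\tau(v)+u\}=c\,e^{\omega u-k\zeta(u)}G\{v+\zeta(u)\},\qquad e^{k\zeta(u)}=1+ak\int_0^ue^{\omega x}dx.
\]
The link satisfies (R1) by Proposition~\ref{prop}. Repeat Step 2 of Lemma~\ref{lem2}, with $\zeta(u')$ in place of $au'$ and the positive weight $e^{\omega u'-k\zeta(u')}$ included in $\Pi_h$. For small $x>0$ and $h=1_{(x-e,x+e)}$, we again find $(0,x)\in\supp\Pi_h$. Thus $\zeta(u')=x$ for some $u'$ with $|u'-x|\le e$. Letting $e\downarrow0$ gives $\zeta(x)=x$. Differentiating the definition of $\zeta$ now gives $e^{kx}=ae^{\omega x}$ for small $x>0$. So $a=1$, $\omega=k$ and $b=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
We first remove $m$ by a tail comparison, in the spirit of \citet{DM}. Equation (\ref{obs}) gives (\ref{cross}) near zero. The four transforms extend analytically to the lower half-plane, so by (U) the identity holds at $t=-is$ for all $s>0$. Now $G=1$ on $(0,\infty)$ and $\eta$ is unbounded above. Hence $\hat\mu_x(-is)/\E e^{s\eta}\to1$ as $s\to\infty$, and likewise for the competitor. It follows that $e^{s\{d(x)-d(x')\}}\to1$, so $d$ is constant. Absorb this constant into $\tilde\epsilon$, so that $\tilde m=m$.

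Put $\mu_v(du)=G(v+u)F(du)$ and $\xi_v(du)=A(v+u)B(du)$, and define $\tilde\mu_v$ and $\tilde\xi_v$ in the same way from the competitor. Since
\[
\hat\mu_v(t)=\int\!\!\int_{-v-u}^\infty e^{ity}f(y)\,dy\,B(du),
\]
we have $\partial_v\hat\mu_v(-t)=e^{itv}\hat\xi_v(t)$. In particular, $P(v)=\hat\mu_v(0)$ has a continuous positive derivative, and so does $\tilde P$. Thus $\tau=\tilde P^{-1}\circ P$ is $C^1$ on $I$, with $\tau'>0$. By (\ref{obs}) and continuity, $\varphi\hat\mu_v=\tilde\varphi\hat{\tilde\mu}_{\tau(v)}$ for all $v\in I$. Differentiation in $v$ gives
\[
\varphi(-t)\hat\xi_v(t)=e^{it\{\tau(v)-v\}}\tilde\varphi(-t)\,\tau'(v)\hat{\tilde\xi}_{\tau(v)}(t).
\]
By Lemma~\ref{lem1}, $\tau(v)-v$ is constant. Add this constant to $\tilde\eta$ and subtract it from $\tilde g$ and $\tilde\epsilon$, so that $\tau(v)=v$. Lemma~\ref{lem1} gives the cross-relation for $\xi_v$ and $\tilde\xi_v$. Lemma~\ref{lem2} then gives $\tilde B=B$ and $\tilde\xi_v=c\xi_v$, and $t=0$ shows that $c=1$. By Lemma~\ref{lem1} again, $\tilde\varphi=\varphi$.

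Therefore $\hat\mu_v=\hat{\tilde\mu}_v$ near zero, and $\mu_v=\tilde\mu_v$ by (U). Since $\tilde G=G>0$, this gives $\tilde F=F$. Then $\tilde P=P$, so $\tilde g=g$ almost surely, and the two structures agree. The last assertion of the theorem follows from Proposition~\ref{prop}.
\end{proof}

\section{Remaining proofs}\label{app:B}
\begin{proof}[Proof of Proposition \ref{prop}]
For real analytic $A$ and compactly supported $\sigma$, the function $v\mapsto\int A(v+u)\sigma(du)$ is real analytic. If it vanishes on an interval, it vanishes on $\R$. Differentiating and taking Fourier transforms gives $\widehat{A'}(t)\hat\sigma(-t)=0$. The first factor is nonzero on an open set and the second is entire, so $\sigma=0$.

By the Hahn--Banach theorem, (R1) holds on every interval exactly when the following is true. For each rational interval $J$, integer $R\geq1$ and rational polynomial, some finite linear combination of the translates $A(v+\cdot)$, $v\in J$, is at uniform distance less than $1/R$ from the polynomial on $[-R,R]$. These are countably many open conditions on $A$. By the first part they all hold for $A=\Phi\circ q$ with $q$ a nonconstant polynomial, and such functions are dense.
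\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The function $P$ is continuous and strictly monotone, so the support of $g(X)$ contains an open interval. Condition (R1) holds by Proposition~\ref{prop}. The logit link is covered directly by Theorem~\ref{th2}. For the probit link, after an affine change of variable the four functions are nonzero multiples of $\Phi(v)$, $\Phi'(v)$, $v\Phi'(v)$ and $v\Phi(v)$. A linear relation among them on an interval extends to $\R$. Letting $v\to\infty$ shows that the coefficients of $v\Phi$ and $\Phi$ vanish, and then so do the other two.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
Under MDM B, apply the relevant theorem to $X_1$. After fixing the location of $\eta$, any competitor has the same $F$ and, for almost every $x$, the same $\mu_x$. With $\varphi$ now the characteristic function of $(\epsilon,\epsilon_2)$,
\[
\E\{Ze^{i(sX_1+tX_2)}\mid X=x\}=e^{i\{sm(x)+tm_2(x)\}}\varphi(s,t)\,\hat\mu_x(s+\lambda t).
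\]
Suppose $\tilde\lambda\ne\lambda$. Equate the two versions of this expression on the line $s=-\lambda t$ near the origin. By (U), the normalized measures $\mu_x/\mu_x(\R)$ are then translates of one another.

In Models I and II these measures have the same left endpoint, so they are equal. Then $G(\cdot+u)/G$ is constant on $I$ for each $u\in\supp F$. This contradicts (R2) directly, and it contradicts (R1) with a measure $\sigma$ supported on $\{0,u\}$. In Model III, the limit $\hat\mu_x(-is)/\hat\mu_{x'}(-is)\to1$ forces the translations to be zero and $\mu_x(\R)$ to be constant. This contradicts the strict monotonicity of $P$.

Hence $\tilde\lambda=\lambda$. By (U), $\hat\mu_x(s+\lambda t)$ is nonzero on a dense subset of $\R^2$ and can be cancelled. This determines the law of $(m(x)+\epsilon,\,m_2(x)+\epsilon_2)$. Together with $F$ and $\lambda$, it determines the law of $(X_1,X_2)$ given $X=x$.

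Under MDM C, the theorem for $X_2$ determines the law of $(X_2,\ldots,X_p)$. Given these variables, the event $Z_2=1$ has positive probability and is independent of $(X_1,Z_1)$. So the conditional law of $(Z_1,Z_1X_1)$ is determined by the cases with $Z_2=1$. The theorem for $X_1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th5}]
For each $t$, $\E|\hat P_N(t)-\hat Q_{S_0}(t)|^2\le1/N$. Thus $\E D^2(P_N,Q_{S_0})\le1/N$, and Markov's inequality gives the coverage statement.

By the strong law and dominated convergence, $D(P_N,Q_{S_0})\to0$ almost surely. Work on this event. If the second assertion fails, there are $e>0$ and structures $S_N\in\mathcal K$ such that, along a subsequence, $D(Q_{S_N},Q_{S_0})\to0$ and $|\rho(S_N)-\rho_0|\ge e$. Pass to a further subsequence converging to some $S_*\in\mathcal K$. For bounded continuous $h$,
\[
\E h(X,Z,ZY)=\E\big[h(X,1,Y)\,G\{g(X)+\eta\}+h(X,0,0)\,(1-G\{g(X)+\eta\})\big].
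\]
Hence the observed laws converge weakly to $Q_{S_*}$, and the laws of $(X,Y)$ converge weakly as well. It follows that $Q_{S_*}=Q_{S_0}$.By the identification theorem, $S_*$ and $S_0$ give the same law of $(X,Y)$. The bound on third moments implies that the covariance matrices under $S_N$ converge to the nonsingular covariance matrix under $S_0$. So $\rho(S_N)\to\rho_0$, a contradiction.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Andrews and Schafgans(1998)]{AS} Andrews, D.W.K., Schafgans, M.M.A. (1998). Semiparametric estimation of the intercept of a sample selection model. \emph{Rev. Econ. Stud.} 65, 497--517.
\bibitem[Arellano and Bonhomme(2017)]{AB} Arellano, M., Bonhomme, S. (2017). Quantile selection models with an application to understanding changes in wage inequality. \emph{Econometrica} 85, 1--28.
\bibitem[Carneiro et al.(2003)]{CHH} Carneiro, P., Hansen, K.T., Heckman, J.J. (2003). Estimating distributions of treatment effects with an application to the returns to schooling and measurement of the effects of uncertainty on college choice. \emph{Int. Econ. Rev.} 44, 361--422.
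\bibitem[D'Haultfoeuille(2010)]{DH} D'Haultfoeuille, X. (2010). A new instrumental method for dealing with endogenous selection. \emph{J. Econometrics} 154, 1--15.
\bibitem[D'Haultfoeuille and Maurel(2013)]{DM} D'Haultfoeuille, X., Maurel, A. (2013). Another look at the identification at infinity of sample selection models. \emph{Econometric Theory} 29, 213--224.
\bibitem[Follmann and Wu(1995)]{FW} Follmann, D., Wu, M. (1995). An approximate generalized linear model with random effects for informative missing data. \emph{Biometrics} 51, 151--168.
\bibitem[Genb\"ack et al.(2015)]{Gen} Genb\"ack, M., Stanghellini, E., de Luna, X. (2015). Uncertainty intervals for regression parameters with non-ignorable missingness in the outcome. \emph{Statist. Papers} 56, 829--847.
\bibitem[Gorbach and de Luna(2017)]{GL} Gorbach, T., de Luna, X. (2017). Inference for partial correlation when data are missing not at random. arXiv:1710.04569.
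\bibitem[Heckman(1979)]{Hec79} Heckman, J.J. (1979). Sample selection bias as a specification error. \emph{Econometrica} 47, 153--161.
\bibitem[Heckman(1990)]{Hec90} Heckman, J.J. (1990). Varieties of selection bias. \emph{Amer. Econ. Rev.} 80, 313--318.
\bibitem[Honor\'e and Hu(2020)]{HH} Honor\'e, B.E., Hu, L. (2020). Selection without exclusion. \emph{Econometrica} 88, 1007--1029.
\bibitem[H\"ormander(1990)]{Hor} H\"ormander, L. (1990). \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.
\bibitem[Hougaard(1984)]{Hou} Hougaard, P. (1984). Life table methods for heterogeneous populations: distributions describing the heterogeneity. \emph{Biometrika} 71, 75--83.
\bibitem[Khan et al.(2019)]{KMZ} Khan, S., Maurel, A., Zhang, Y. (2019). Informational content of factor structures in simultaneous binary response models. arXiv:1910.01318.
\bibitem[Kim and Lee(2025)]{KL} Kim, D., Lee, Y.J. (2025). Point-identifying semiparametric sample selection models with no excluded variable. arXiv:2502.05353.
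\bibitem[Kotlarski(1967)]{Kot} Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific J. Math.} 20, 69--76.
\bibitem[Lewbel et al.(2024)]{LSZ} Lewbel, A., Schennach, S.M., Zhang, L. (2024). Identification of a triangular two equation system without instruments. \emph{J. Bus. Econ. Statist.} 42, 14--25.
\bibitem[Miao et al.(2016)]{MDG} Miao, W., Ding, P., Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. \emph{J. Amer. Statist. Assoc.} 111, 1673--1683.
\bibitem[Molenberghs et al.(2008)]{Mol} Molenberghs, G., Beunckens, C., Sotto, C., Kenward, M.G. (2008). Every missingness not at random model has a missingness at random counterpart with equal fit. \emph{J. R. Stat. Soc. B} 70, 371--388.
\bibitem[Schennach and Hu(2013)]{SH} Schennach, S.M., Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. \emph{J. Amer. Statist. Assoc.} 108, 177--186.
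\bibitem[Vansteelandt et al.(2006)]{Van} Vansteelandt, S., Goetghebeur, E., Kenward, M.G., Molenberghs, G. (2006). Ignorance and uncertainty regions as inferential tools in a sensitivity analysis. \emph{Statist. Sinica} 16, 953--979.
\bibitem[Wu and Carroll(1988)]{WC} Wu, M.C., Carroll, R.J. (1988). Estimation and comparison of changes in the presence of informative right censoring by modeling the censoring process. \emph{Biometrics} 44, 175--188.
\bibitem[Xu et al.(1995)]{Xu} Xu, G., Liu, H., Tong, L., Kailath, T. (1995). A least-squares approach to blind channel identification. \emph{IEEE Trans. Signal Process.} 43, 2982--2993.
\bibitem[Zhang et al.(2016)]{Zha} Zhang, K., Zhang, J., Huang, B., Sch\"olkopf, B., Glymour, C. (2016). On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. \emph{Proc. 32nd Conference on Uncertainty in Artificial Intelligence}.
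\end{thebibliography}

\end{document}
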